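\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}{{\bf r}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\tr}{\mathrm{tr}}

\title{An Exact Bounded-Bottleneck Condition for Vector Linear Coding at Fixed Rates in Acyclic Networks with Few Handles in Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$ unicast sessions of total rate at most $R$ in a directed acyclic network with integer edge capacities. We assume that the network has at most $d$ handles in series, a handle being a pair of distinct paths with the same ends. We prove that a rate vector lies outside the vector linear capacity region if and only if some set of at most $f(k,R,d)$ edges excludes it even when all other edges have infinite capacity. The condition is exact, the block length is unrestricted, and $f$ depends on neither the size of the network nor the field. For fixed $k$, $d$ and field, it follows that the symmetric linear capacity takes only finitely many values in each bounded interval, and that membership of any fixed rate vector is decidable in polynomial time. For networks of bounded depth, we prove the finiteness statement for nonlinear codes too. The case of unboundedly many handles in series remains open.
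\end{abstract}

\section{Introduction}
For a single multicast session, the capacity of a network is determined by its cuts~\cite{acly} and is attained by linear codes~\cite{lyc}. So the failure of a multicast rate can always be traced to a set of edges whose size depends on the rate alone, however large the network may be.

For several unicast sessions, much less is known. Wang and Shroff~\cite{ws} characterized two sessions at rate $(1,1)$ in terms of paths; see also~\cite{clff}. Shenvi and Dey~\cite{sd} proved that, when both pairs are connected, the failure of this rate is always due to a single edge, even under vector coding. They deduced that the symmetric capacity of a double-unicast network has no value below $1$ other than $0$ and $1/2$. At higher rates, edge-cut bounds are not tight, scalar linear codes are not enough, and two sessions are as hard as any number of sessions~\cite{katw}. For unrestricted instances, solvability is undecidable, both for vector linear codes~\cite{ky} and for general codes~\cite{li}.

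This leaves two questions. At a fixed rate vector, is failure still explained by a bounded number of edges? Do the gaps between possible capacities continue above $1$? The closest positive result we know of is that of Iwama et al.~\cite{iwama}, who decide scalar linear solvability in polynomial time when the number of unit-rate sessions and the field are fixed. Their bounds grow with the alphabet, so they do not control the capacity, which is a limit over all block lengths. Ho, Effros and Jalali~\cite{hej} give operations that replace particular subnetworks by smaller equivalent or bounding ones.

Here we answer both questions affirmatively for vector linear codes, with any fixed number of sessions, in networks with a bounded number of handles in series. Such networks can be arbitrarily long and wide. The result has three features: (i) there is no loss of rate, (ii) it covers all block lengths at once, and (iii) the gaps that it produces are due to coding, since routing capacities accumulate in the same class of networks. It does not subsume the theorem of~\cite{sd}, whose tall grails have arbitrarily many handles.

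Section~\ref{sec:notation} fixes the terminology and Section~\ref{sec:results} states the results. The two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:conclusion} describes what remains open.

\section{Notations and Terminology}\label{sec:notation}
A network $\cN$ consists of a finite directed acyclic graph $G$, a positive integer capacity $c(e)$ for each edge $e$, and sessions $(s_1,t_1),\ldots,(s_k,t_k)$. In a code of length $n$ over an alphabet $\cA$, the source $s_i$ has a message in $\cA^{m_i}$. Each edge $e$ carries an element of $\cA^{c(e)n}$, computed from the messages and incoming symbols at $tail(e)$. The terminal $t_i$ must recover the $i$-th message for all values of the messages. The code {\it achieves} $\br=(r_1,\ldots,r_k)\geq 0$ if $m_i\geq r_in$ for all $i$.

The {\it capacity region} is the closure of the set of achieved rate vectors. The {\it linear capacity region} $\cL(\cN)$ over a finite field $F$ is defined in the same way, using $F$-linear codes of all lengths. The {\it symmetric} (linear) capacity is the supremum of all $r$ for which $(r,\ldots,r)$ is in the region. We write $\Delta_R=\{\br\geq 0:\sum_i r_i\leq R\}$.

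The {\it handle number} of $\cN$ is the largest $d$ for which there are vertices $v_0,\ldots,v_d$ with two distinct $(v_{i-1},v_i)$ paths for each $1\leq i\leq d$. It is at most the {\it depth}, which is the number of edges on a longest path, and it can be much smaller. For example, suppose that the vertices are partitioned into $b$ directed paths, called buses, and that every other edge goes from a lower-numbered bus to a higher-numbered one. Then the handle number is less than $b$, whatever the lengths of the buses and the pattern of edges between them. Directed grids with $b$ rows are of this form.

For a set $Z$ of edges, let $\cN_Z$ be obtained from $\cN$ by giving every edge outside $Z$ infinite capacity. We call $Z$ an {\it obstruction} to $\br$ if $\br\notin\cL(\cN_Z)$.

The {\it skeleton} of $Z$ is the following acyclic graph. Its nodes are $k$ source nodes, $k$ terminal nodes, and the edges of $Z$. The last are called {\it links} and are labelled with their capacities. There is an arc from a source node or link $x$ to a link or terminal node $y$ if $G$ has a path, possibly empty, that avoids $Z$ and goes from $head(x)$ to $tail(y)$. Here the head of the $i$-th source node is $s_i$ and the tail of the $i$-th terminal node is $t_i$. An edge of infinite capacity may as well forward everything, so $\cL(\cN_Z)$ depends only on the skeleton.

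\section{Main Results}\label{sec:results}
Throughout, $k$ and $R$ are positive integers.

\begin{theorem}\label{thm:main}
For all $k,R,d$ there is an integer $f(k,R,d)$ with the following property. Let $\cN$ have $k$ sessions and handle number at most $d$, let $F$ be any finite field, and let $\br\in\Delta_R$. Then $\br\notin\cL(\cN)$ if and only if $\cN$ contains an obstruction to $\br$ consisting of at most $f(k,R,d)$ edges, each of capacity at most $R$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $k$, $d$ and $F$, and consider all networks with $k$ sessions and handle number at most $d$.

(i) For each $R$, only finitely many sets occur as $\cL(\cN)\cap\Delta_R$.

(ii) The symmetric linear capacity takes only finitely many values in each bounded interval.

(iii) For each fixed $\br$, there is a polynomial-time algorithm that decides whether $\br\in\cL(\cN)$.
\end{corollary}

The algorithm in (iii) uses a finite table of skeletons. We prove that this table exists, but give no procedure for computing it from $\br$.

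Part (ii) is false for fractional routing, already for $k=d=2$. Take a path $s_2,u_1,v_1,\ldots,u_m,v_m,t_2$, add all edges $s_1u_i$ and $v_it_1$, and give every edge capacity $1$. The second session uses all $m$ edges $u_iv_i$, and each path of the first session uses at least one of them. The symmetric routing capacity is thus $m/(m+1)$.

When the depth itself is bounded, a simpler argument covers nonlinear codes as well.

\begin{theorem}\label{thm:depth}
For all $k,R,L$ there is an integer $g(k,R,L)$ such that every network with $k$ sessions and depth at most $L$ has a subnetwork with at most $g(k,R,L)$ edges and the same capacity region within $\Delta_R$. In particular, for fixed $k$ and $L$, the symmetric capacity takes only finitely many values in each bounded interval.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}
Since $\cL(\cN)\subseteq\cL(\cN_Z)$, an obstruction excludes $\br$. Conversely, suppose that $\br\notin\cL(\cN)$. Then the set of all edges is an obstruction. Let $Z$ be an obstruction that is minimal under inclusion, and let $H$ be its skeleton. We bound $|Z|$.

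The plan is as follows. We split the links into boundedly many paths, and show that nearly optimal codes can leave many symbols untouched along each path that has more than one link. Other data can be added to such symbols and subtracted later. If a path were too long, this would let us dispense with the capacity constraint of one of its links, contrary to minimality.

\subsection{Codes on the skeleton}
We work over the algebraic closure of $F$, which we also denote by $F$. This does not change the regions. A code over the closure is defined over an extension of some finite degree $t$, and so gives a code over the original field with the same rates and $t$ times the length.

A {\it code on $H$} of length $n$ assigns a finite-dimensional space $V_x$ to each node $x$ and a linear map $A_{yx}:V_x\to V_y$ to each arc $x\to y$. Both nodes of session $i$ have the space $F^{m_i}$. The value at a non-source node $y$ is the sum of the images of the values at its in-neighbours. This defines a transfer map $M:X\to X$, where $X=\bigoplus_iF^{m_i}$.

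The code is {\it correct} if $M$ is the identity, and it {\it fits} at a link $z$ if $\dim V_z\leq c(z)n$. Linear codes for $\cN_Z$ correspond to correct codes on $H$ that fit at every link. If all arcs into $z$ map into a subspace of $V_z$, we may shrink $V_z$ to that subspace. Lengths and dimensions add under direct sums of codes, and {\it repeating} a code means taking a direct sum of copies of it.

Let $\lambda=\max\{t:t\br\in\cL(\cN_Z)\}$. Then $\lambda<1$, and we fix $\lambda'\in(\lambda,1)$. By minimality of $Z$, for each link $z$ there is a correct code $C_z$ that achieves $\lambda'\br$ and fits at every link other than $z$.

Call a code {\it $\epsilon$-optimal} if it is correct, fits at every link, has $m_i\geq(\lambda-\epsilon)r_in$ for all $i$, and has $\dim X\leq Rn$. Such codes exist for every $\epsilon>0$. The last condition is arranged by repeating a code and setting surplus message symbols to zero. We use two facts several times.

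(A) There is no $\theta>0$ such that, for every $\epsilon>0$, some correct code that fits at every link has rates at least $(\theta\lambda'+(1-\theta)(\lambda-\epsilon))\br$. This follows from the definition of $\lambda$.

(B) Suppose that for every $\epsilon$ some $\epsilon$-optimal code has one of finitely many given properties. Then the same property can be chosen for every $\epsilon$, because an $\epsilon$-optimal code is $\epsilon'$-optimal for all $\epsilon'>\epsilon$.

Our first claim adapts the rank-reduction argument of Barvinok~\cite{barvinok} and Pataki~\cite{pataki} for semidefinite programs. Its last step is the known trace argument for spaces of nilpotent matrices~\cite{mor}.

\begin{claim}\label{cl:rank}
Let $\Phi$ be an affine map from $\bigoplus_a\End(U_a)$ to a space of dimension $K$, where the $U_a$ are finitely many finite-dimensional spaces. Every value of $\Phi$ is attained at a tuple $(D_a)$ with $\sum_a(\rank D_a)^2\leq 2K$.
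\end{claim}
\begin{IEEEproof}
Among the tuples with the given value, choose one that minimizes $\sum_a\rho_a$, where $\rho_a=\rank D_a$. Factor $D_a=B_aB'_a$ through $F^{\rho_a}$. Let $\cK$ be the space of block-diagonal matrices $T=(T_a)$, with blocks of sizes $\rho_a$, for which the linear part of $\Phi$ vanishes at $(B_aT_aB'_a)$. Then $\dim\cK\geq\sum_a\rho_a^2-K$.

If some $T\in\cK$ had an eigenvalue $\mu\neq0$, the tuple $(B_a(I-T_a/\mu)B'_a)$ would have the same value and a smaller sum of ranks. So all matrices in $\cK$ are nilpotent. Let $\sigma$ denote the second elementary symmetric function of the eigenvalues. In every characteristic,
\[
\sigma(T+T')-\sigma(T)-\sigma(T')=\tr(T)\tr(T')-\tr(TT').
\]
Hence $\tr(TT')=0$ for all $T,T'\in\cK$. This bilinear form is nondegenerate on the block-diagonal matrices, so $\dim\cK\leq\frac12\sum_a\rho_a^2$. The two bounds on $\dim\cK$ give the claim.
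\end{IEEEproof}

We always apply Claim~\ref{cl:rank} to the transfer map of an $\epsilon$-optimal code, so that $K\leq R^2n^2$.

\begin{claim}\label{cl:width}
Every link has capacity at most $R$. Among any $8R^2$ links, two are joined by a path in $H$.
\end{claim}
\begin{IEEEproof}
Suppose that a link $z$ has, for every $\epsilon$, an $\epsilon$-optimal code with $\dim V_z\leq(c(z)-\frac12)n$. Choose a positive integer $T$ such that the dimension of $C_z$ at $z$ is at most $T$ times its length. Repeat $C_z$ and the $\epsilon$-optimal code until their lengths are in the ratio $1:2T$. Their direct sum fits at every link, which contradicts (A) with $\theta=1/(1+2T)$. So no such link exists.

A link of capacity greater than $R$ would be such a link, since its values span a space of dimension at most $Rn$. Next, take $8R^2$ links with no path between any two. In an $\epsilon$-optimal code, compose all maps into each such link $z$ with some $D_z\in\End(V_z)$. No path meets two of these links, so $M$ is affine in $(D_z)$. By Claim~\ref{cl:rank}, we can keep $M$ unchanged with $\rank D_z\leq n/2$ for some $z$, and then shrink $V_z$. By (B), this again gives a link of the excluded kind.
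\end{IEEEproof}

\subsection{Splitting the links into wires}
A {\it wire} is a sequence of links $z_1,\ldots,z_m$ that is the only path from $z_1$ to $z_m$ in $H$. Every section of a wire is a wire. A path that leaves a wire never returns to it, and the only arcs between its links are the arcs $z_t\to z_{t+1}$. An {\it ordered partition} of $Z$ is a partition into numbered classes in which no arc goes from a class to an earlier one.

\begin{claim}\label{cl:wires}
$Z$ has an ordered partition into at most $3^{8R^2(d+1)}$ wires.
\end{claim}
\begin{IEEEproof}
Dilworth's theorem~\cite{dilworth} says that a finite partial order whose antichains have at most $w$ elements is a union of $w$ chains. So by Claim~\ref{cl:width}, $Z$ is covered by at most $8R^2$ paths of links.

Cut each path greedily into maximal wires. There are two distinct paths in $H$ between the first links of any two consecutive wires. They give paths in $G$ between the tails of these links, which are distinct because they use different edges of $Z$. Hence each path is cut into at most $d+1$ wires.

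Start with the partition that has the single class $Z$, and process these wires in turn. For a wire $I$, replace each class $B$ by three classes, in this order: the links of $B\setminus I$ having a path to $B\cap I$, the set $B\cap I$, and the rest of $B$. Discard empty classes. The partition remains ordered, since no path leaves $I$ and returns. At the end, each class lies in one wire. It is a section of that wire, because a path between two links of a class of an ordered partition stays in the class.
\end{IEEEproof}

This is the only place where the handle number is used.

A code has $\ell$ {\it idle lanes} on a wire $z_1,\ldots,z_m$ if there are decompositions $V_{z_t}=V_t^\circ\oplus F^\ell$ such that:

(a) each map $A_{z_{t+1}z_t}$ sends $V_t^\circ$ into $V_{t+1}^\circ$ and is the identity on $F^\ell$;

(b) for $t>1$, all other maps into $z_t$ have image in $V_t^\circ$;

(c) for $t<m$, all other maps out of $z_t$ vanish on $F^\ell$.

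Each coordinate of $F^\ell$ is a {\it lane}. A lane may carry useful data from one end of the wire to the other, so it need not be spare capacity. A wire is {\it good} if, for every $\epsilon$, some $\epsilon$-optimal code of length $n$ has at least $n/4$ idle lanes on it.

\begin{claim}\label{cl:idle}
Among any $512R^2+1$ disjoint sections $I_a$ of a wire $I$, at least one is good.
\end{claim}
\begin{IEEEproof}
Fix $\epsilon$, and a length $n$ divisible by $8$ for which $\epsilon$-optimal codes exist. Among these codes, choose one that minimizes $\sum_{z\in I}\dim V_z$.

We use the standard normal form for a sequence of linear maps~\cite{gabriel}. The spaces along $I$ have bases such that each map along $I$ sends every basis vector to zero or to a basis vector, and no two to the same basis vector. The basis vectors thus form {\it threads}, each running along a section of $I$.

For each $a$, choose a link of $I_a$ that carries the largest number of threads beginning in $I_a$. Let $U_a$ be the span of these threads at that link. Compose all maps into the link with a map that acts as some $D_a\in\End(U_a)$ on $U_a$ and as the identity on the other threads. The sets of threads used for different $a$ are disjoint, and no path re-enters $I$. So no term of $M$ contains two of the $D_a$, and $M$ is affine in $(D_a)$.

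Apply Claim~\ref{cl:rank}. By minimality of the code, each resulting $D_a$ is invertible, so $\sum_a(\dim U_a)^2\leq2R^2n^2$. Hence $\dim U_a\geq n/8$ for at most $128R^2$ indices. The same argument applies to the threads that end in $I_a$.

Return to the unmodified code. Let $\Theta_a$ be the span of the threads that run through $I_a$ and neither begin nor end there. The threads identify this space at all links of $I_a$. We have shown that, for all but $256R^2$ indices $a$,
\begin{equation}\label{eq:through}
\dim V_z\leq\dim\Theta_a+n/4\quad\text{for all }z\in I_a.
\end{equation}

For every arc into $I_a$ from outside $I$, apply one common map $P_a\in\End(\Theta_a)$ to the $\Theta_a$-component of what the arc delivers. A path enters $I$ at most once, so $M$ is affine in $(P_a)$. By Claim~\ref{cl:rank}, we can keep $M$ unchanged with $\rank P_a<n/8$ for all but $128R^2$ indices. Fix these maps.

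Next, for every arc from $I_a$ to a node outside $I$, first apply one common map $Q_a\in\End(\Theta_a)$ to the $\Theta_a$-component of what the arc reads. In the same way, we keep $M$ unchanged with $\rank Q_a<n/8$ for all but $128R^2$ indices.

Some index $a$ satisfies (\ref{eq:through}) and both rank bounds. There are two cases.

{\bf Case I:} $\dim\Theta_a\leq n/2$.

By (\ref{eq:through}), every link of $I_a$ has room for $n/4$ more dimensions. Add them, with the identity map along $I_a$ and zero maps on all other arcs. They are idle lanes.

{\bf Case II:} $\dim\Theta_a>n/2$.

There is a subspace $E\subseteq\ker Q_a$ of dimension $n/4$ that meets the image of $P_a$ trivially. Choose a complement of $E$ in $\Theta_a$ containing that image, and let $V_t^\circ$ be the span of this complement and the other threads. Then (a)--(c) hold with $E$ as $F^\ell$.

By (B), one index $a$ works for every $\epsilon$.
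\end{IEEEproof}

From each wire in Claim~\ref{cl:wires}, repeatedly remove the shortest initial section that is not good. Split that section into its last link and the preceding part, which is good or empty. By Claim~\ref{cl:idle}, this happens at most $512R^2$ times, and what remains is good or empty. We obtain an ordered partition of $Z$ into wires $J_1,\ldots,J_W$, each good or a single link, with
\begin{equation}\label{eq:W}
W\leq(1024R^2+1)\,3^{8R^2(d+1)}.
\end{equation}

\subsection{Borrowing idle lanes}
The idea of computing in registers that hold other data, and then restoring them, comes from Ben-Or and Cleve~\cite{bc} and from catalytic computation~\cite{catalytic}. Here the registers are idle lanes.

For a code on $H$, define $b_x:V_x\to X$ to be the inclusion when $x$ is a terminal node, and otherwise
\begin{equation}\label{eq:b}
b_x=\sum_{x\to y}b_yA_{yx}.
\end{equation}
Thus $b_xv$ is the effect at the terminals of adding $v$ to the value at $x$. The maps $b_x$ at the source nodes make up $M$.

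Let $C$ be any code on $H$, with spaces $V_x^C$. Form the direct sum of $C$ with one further code for each good wire $J_j$, having idle lanes on that wire. For now, we assume that there are as many lanes as we need. Initially all of them are {\it unused}. A vector at a node $x$ is {\it active} if it is in the span of $V_x^C$ and the used lanes at $x$.

We modify this sum by operations called {\it taps}. Take an unused lane on a wire $J_j=(z_1,\ldots,z_m)$, and let $e_t$ be its unit vector at $z_t$. For the arcs $z_t\to y$ that leave $J_j$, choose active vectors $v_{t,y}\in V_y$ such that the vectors $u_t=\sum_yb_yv_{t,y}$ satisfy
\[
u_1+\cdots+u_m=0.
\]
Add $v_{t,y}$ to the image of $e_t$ under $A_{yz_t}$, leaving this map unchanged on $V_t^\circ$ and on the other lanes. The lane is now used.

Before the tap, $b_{z_t}e_t$ is independent of $t$, by (a) and (c). The tap adds $u_t+\cdots+u_m$ to it. So afterwards
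\begin{equation}\label{eq:jump}
b_{z_p}e_p-b_{z_q}e_q=u_p+\cdots+u_{q-1}\quad\text{for }p\leq q.
\end{equation}
Nothing else changes in the maps $b_x$ on $J_j$ or on later wires, and $b_{z_1}$ does not change at all. By (b), the maps $b_x$ at all earlier nodes are unchanged too.

Hence a tap preserves $M$ and the effect of every vector that was already active. It leaves the unused lanes idle, and it does not alter the maps on the spaces $V_x^C$.

A vector $\xi\in X$ is {\it produced} at a set $S$ of nodes if $\xi=\sum_{y\in S}b_yv_y$ for active vectors $v_y$. It is {\it $C$-produced} at $S$ if one can take all $v_y\in V_y^C$. Both properties are closed under sums and survive later taps.

Let $H_j$ be the set of terminal nodes and links of $J_j,\ldots,J_W$, and let $h_j=3^{W+1-j}(k+1)-1$.

\begin{claim}\label{cl:replace}
Let $1\leq j\leq W+1$, and let $(S_i)$ be a finite family of subsets of $H_j$. There are a set of at most $h_j$ {\it exceptional} indices and a number $\tau$, both independent of the codes, with the following property. If $i$ is not exceptional and $\xi$ is $C$-produced at $S_i$, then after at most $\tau$ taps on $J_j,\ldots,J_W$, the vector $\xi$ is produced at $\bigcup_{i'\neq i}S_{i'}$.
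\end{claim}
\begin{IEEEproof}
We use downward induction on $j$. For $j=W+1$, call $i$ exceptional if $S_i$ contains a terminal node that is in no other member of the family. There are at most $k$ such indices, and no taps are needed.

Let $j\leq W$ and $J=J_j=(z_1,\ldots,z_m)$. List the pairs $(t,i)$ with $z_t\in S_i$ in increasing order of $t$, breaking ties arbitrarily. Divide the list into {\it runs}, which are maximal sequences of consecutive pairs with the same index $i$, and number the runs in order.

For a run $a$ other than the first and the last, let $p_a$ be the position $t$ in the last pair of run $a-1$. Let $q_a$ be the position in the first pair of run $a+1$. Put
\[
G_a=\{z_t:p_a\leq t<q_a\},
\]
and let $O_a\subseteq H_{j+1}$ be the set of nodes outside $J$ that receive an arc from $G_a$. Since $q_a\leq p_{a+2}$, the sets $G_a$ with $a$ of the same parity are disjoint.

Apply the induction hypothesis to three families: $(S_i\setminus J)$, the $O_a$ with $a$ odd, and the $O_a$ with $a$ even. Call $i$ exceptional if it is exceptional for the first family, or is the index of the first or last run, or is the index of a run $a$ that is exceptional for its family. There are at most $3h_{j+1}+2=h_j$ such indices.

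Let $i$ be any other index, and let $\xi=\sum_{y\in S_i}b_yv_y$ with $v_y\in V_y^C$. The first family takes care of the terms with $y\notin J$. Consider a term $b_{z_t}v$, and let $a$ be the run containing $(t,i)$. Then $p_a\leq t\leq q_a$, and both $z_{p_a}$ and $z_{q_a}$ lie in $\bigcup_{i'\neq i}S_{i'}$. Expanding (\ref{eq:b}) along $J$ up to $z_{q_a}$ gives
\[
b_{z_t}v=b_{z_{q_a}}v'+\xi',\qquad \xi'=\sum b_yv_{s,y}.
\]
Here the sum is over the arcs $z_s\to y$ that leave $J$ from $G_a$, and $v'$ and all $v_{s,y}$ lie in the spaces of $C$. The term $b_{z_{q_a}}v'$ already has the required form. If $G_a$ is empty, we are done. This covers the case where $J$ is a single link.

Otherwise $J$ is good. The vector $\xi'$ is $C$-produced at $O_a$. By induction, after some taps on later wires, $\xi'=\sum_yb_yw_y$, where each $w_y$ is active and each $y$ receives an arc from a link of $J\setminus G_a$.

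Tap an unused lane of $J$, with the vectors $v_{s,y}$ on the arcs from $G_a$ and with $-w_y$ on one arc from $J\setminus G_a$ to each $y$. The total effect is $\xi'-\xi'=0$, so this is a valid tap. By (\ref{eq:jump}), $\xi'$ is now produced at $\{z_{p_a},z_{q_a}\}$.

We made at most $|J|+1$ appeals to the induction hypothesis and at most $|J|$ further taps. This gives a bound $\tau$ that is independent of the codes.
\end{IEEEproof}

\subsection{Every wire is short}
Let $\nu_j=k+|J_1|+\cdots+|J_{j-1}|$. This counts the {\it earlier} nodes for $J_j$, that is, the source nodes and the links of earlier wires.

\begin{claim}\label{cl:short}
$|J_j|\leq R(h_j\nu_j+1)$ for every $j$.
\end{claim}
\begin{IEEEproof}
For each earlier node $x$, apply Claim~\ref{cl:replace} to the family of singletons $\{y\}$ with $y\in J_j$ and $x\to y$. Mark the links that are exceptional for some $x$, and also the first link of $J_j$. At most $h_j\nu_j+1$ links are marked. We show that an unmarked link has strictly smaller capacity than its predecessor on $J_j$. Since all capacities lie in $\{1,\ldots,R\}$, this proves the claim.

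Suppose that $z$ is unmarked and that its predecessor $p$ has $c(p)\leq c(z)$. Let $n_z$ be the length of $C_z$, and let $C$ consist of $t$ copies of $C_z$, with $t$ chosen below. Form the direct sum described in the previous subsection. We modify it in three steps.

First, for each earlier node $x$ with $x\to z$, fix a basis of $V_x^C$. For each basis vector $v$, the vector $b_zA_{zx}v$ is $C$-produced at $\{z\}$. Use Claim~\ref{cl:replace} to obtain
\begin{equation}\label{eq:move}
b_zA_{zx}v=\sum_yb_yw_y,
\end{equation}
where $y$ ranges over the out-neighbours of $x$ in $J_j\setminus\{z\}$. All taps are on $J_j$ or later wires, so none of them changes an arc into $z$. Their total number is at most $\Lambda t$, for a positive integer $\Lambda$ that depends only on $H$, its partition and $C_z$.

Second, after all the taps, set $A_{zx}v=0$ for each such $x$ and $v$, and add $w_y$ to $A_{yx}v$ for each $y$ in (\ref{eq:move}). By (\ref{eq:b}) and (\ref{eq:move}), this changes none of the maps $b_x$. So it preserves $M$.

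Third, observe that the summand $V_z^C$ now receives data only from $V_p^C$. We may shrink it to dimension at most
\[
\dim V_p^C\leq c(p)\,tn_z\leq c(z)\,tn_z.
\]
No other dimension has changed. So if the codes that supply the lanes are correct and fit at every link, the same is true of the final code.

It remains to supply the lanes. Given $\epsilon$, take for each good wire an $\epsilon$-optimal code as in the definition of goodness. By repeating these codes, give them a common length of the form $4\Lambda t$. This fixes $t$, and each good wire has at least $\Lambda t$ idle lanes. The fraction of the total length that belongs to $C$ is at least
\[
\theta=\frac{n_z}{n_z+4\Lambda W},
\]
which does not depend on $\epsilon$. This contradicts (A).
\end{IEEEproof}

With $h=3^W(k+1)$, Claim~\ref{cl:short} gives $\nu_{j+1}\leq3Rh\,\nu_j$. Hence $|Z|\leq k(3Rh)^W$. Together with (\ref{eq:W}) and Claim~\ref{cl:width}, this proves Theorem~\ref{thm:main}.

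\subsection{Proof of Corollary \ref{cor:main}}
There are finitely many skeletons with at most $f=f(k,R,d)$ links, each of capacity at most $R$. By Theorem~\ref{thm:main}, $\cL(\cN)\cap\Delta_R$ is determined by which of them occur in $\cN$. This proves (i). A symmetric capacity below $R/k$ is determined by $\cL(\cN)\cap\Delta_R$, and $R$ is arbitrary, so (ii) follows.

For (iii), fix $R\geq\sum_ir_i$ and let the table list those of the above skeletons that exclude $\br$. The algorithm computes the skeleton of each set of at most $f$ edges by graph search, and looks it up in the table.

\section{Proof of Theorem \ref{thm:depth}}\label{sec:proof2}
Suppose that for each $N$ there is a network $\cN_N$ with $k$ sessions and depth at most $L$ that has no suitable subnetwork with at most $N$ edges. Let $G$ be the ultraproduct of their graphs, with the sources and terminals named, along a nonprincipal ultrafilter. By {\L}o\'s's theorem, a first-order statement holds in $G$ if and only if it holds for almost all $N$. In particular, $G$ is a possibly infinite directed graph with no walk of more than $L$ edges.

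\begin{claim}\label{cl:cut}
For each vertex $v$ of $G$ there are a finite set $A(v)$ of edges into $v$ and a finite set $P(v)$ of vertices other than $v$ such that:

(i) each $u\in P(v)$ has infinitely many edge-disjoint paths to $v$;

(ii) every nonempty path from a source to $v$ contains an edge of $A(v)$ or a vertex of $P(v)$.
\end{claim}
\begin{IEEEproof}
For any $u\neq v$, we find such sets meeting all $(u,v)$ paths with at most $l$ edges, by induction on $l$. The case $l=0$ is vacuous.

If there are infinitely many edge-disjoint $(u,v)$ paths, put $u$ in $P(v)$. Otherwise a maximal family of such paths is finite, and its edges meet every $(u,v)$ path. Put those of its edges that enter $v$ in $A(v)$, and apply the induction hypothesis for $l-1$ to the heads of the others.

Taking $l=L$ and the union over the sources gives the claim.
\end{IEEEproof}

Let $U$ be the smallest set that contains the terminals and, with each $v$, contains $P(v)$ and the tails of the edges in $A(v)$. Each step of this closure passes to finitely many proper ancestors, and the depth is at most $L$. So $U$ is finite.

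For each $v\in U$ and $u\in P(v)$, choose $R$ paths from $u$ to $v$. By (i), we can make all the chosen paths edge-disjoint from one another and from all the sets $A(v)$, $v\in U$. These paths and sets form a finite subgraph. Its existence, together with (ii) for all $v\in U$, is a first-order statement. So almost every $\cN_N$ contains a copy with the same properties.

Consider any code for such an $\cN_N$ with $\sum_im_i\leq Rn$. Let $Y_v$ be the tuple of messages and incoming symbols at $v$. We simulate the code on the copy, computing $Y_v$ at each $v\in U$ in topological order.

By (ii), $Y_v$ is a function of the messages at $v$, the symbols on $A(v)$, and the tuples $Y_u$ for $u\in P(v)$. The edges of $A(v)$ carry their original symbols, which their tails can compute. Each $Y_u$ is a function of the messages, so it takes at most $|\cA|^{Rn}$ values and can be sent over the $R$ chosen paths. Thus every terminal decodes as before.

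Codes with $\sum_im_i\leq Rn$ approach every point of the capacity region in $\Delta_R$. So the copy has the same capacity region there as $\cN_N$, which is a contradiction for large $N$.

Finally, capacities above $R$ can be lowered to $R$ without changing the region in $\Delta_R$. Hence only finitely many regions occur there, and the last statement of the theorem follows.

\section{Conclusion}\label{sec:conclusion}
With a fixed number of sessions and a bounded number of handles in series, vector linear coding at any fixed rate fails only because of a bounded set of edges, and over a fixed field the symmetric linear capacities form a discrete set.

We have not been able to remove the bound on the handle number. Since it enters only through Claim~\ref{cl:wires}, arbitrarily large minimal obstructions at a fixed rate would have to contain arbitrarily many handles in series in their skeletons. The difficulty is that a signal can then leave a path and return to it, so that the transfer map in Claim~\ref{cl:idle} is no longer affine and the induction in Claim~\ref{cl:replace} has no bounded order to follow. We also do not know whether Theorem~\ref{thm:main} extends to nonlinear codes.

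\end{document}
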